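\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{A Short Convergence Proof for the Index Information\\
Algorithm with Local Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Sergeyev, Pugliese, and Famularo for Lipschitz
problems with multiextremal, partially defined constraints is
considered, and a short proof of its main convergence theorem is
given. The proof consists of a packing argument and a lower bound for
one characteristic. It needs neither an auxiliary limit point nor
nested intervals. The equality case of the bound reveals that the
theorem, as printed, fails in exactly one degenerate configuration,
which an explicit two-dimensional problem realizes. In every other
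case the theorem is proved under its original hypothesis. The
exception disappears if the function values in the hypothesis are
measured from the true minimum.
\end{abstract}

\section{Introduction}

Lipschitz global optimization deals with multiextremal functions about
which little is known except that their slopes are bounded. Usually
even the bound has to be estimated from the computed values (see, for
example, \cite{St78,SS2000}). Strongin's information approach
\cite{St78} treats a multidimensional problem of this kind by pulling
it back to $[0,1]$ along a Peano curve. Sergeyev, Pugliese, and
Famularo \cite{SPF} combined this reduction with the index scheme for
constraints \cite{StMa} and with local tuning \cite{Se95,SeMa}. Their
method assigns a number, the characteristic, to each interval between
trial points and divides the interval where this number is largest.
Their main result, Theorem~2 of \cite{SPF}, states that a global
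minimizer $x^*$ is a limit point of the trials if the scaled estimate
of the H\"older constant exceeds an explicit threshold on the one
interval containing~$x^*$.

The proofs known to us of this result and of its closest relatives
(see \cite{KPS,Se99,SPF}) follow a common plan:
\begin{enumerate}
\item[(i)] an auxiliary limit point $\bar x$ of the trials is selected;
\item[(ii)] the nested intervals around $\bar x$ are shown to shrink,
by a contraction estimate or by the general theory of characteristical
algorithms \cite{GSS};
\item[(iii)] the limiting behaviour of their characteristics is found;
\item[(iv)] it is compared with a lower bound for the characteristic
of the interval containing $x^*$.
\end{enumerate}
Later papers on local tuning, such as \cite{LeSe,SKK}, refer back to
earlier work for their convergence proofs.

The proof given here rests on two ideas. The first is to follow the
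interval that the algorithm chooses. A trial in a long interval is far
from all earlier trials, so long intervals can be chosen only finitely
often. This observation replaces (i)--(iii). Packing arguments of this
type are well known for methods with a given Lipschitz constant (see
\cite{BCDG} and the references there). The second idea is to split the
characteristic at $x^*$ into two nonnegative terms, both of which must
tend to zero if $x^*$ is missed. The elementary estimates we use,
namely the position of the new trial, the upper bound for a
characteristic, and a concavity inequality, already appear in
\cite{SPF}, and the last one also in \cite{Se99}. No convergence
result from those papers is assumed.

The same computation shows that the statement needs a correction. The
argument in \cite{SPF} proves that the characteristic at $x^*$ is
positive and then uses it as if it were bounded away from zero. It can
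in fact tend to zero, so that \emph{Theorem~2 of \cite{SPF}, read
literally, is false}. The failure is very special: among other things,
$x^*$ must be the exact midpoint of an interval with equal values at
its ends. We prove the theorem for every run of the algorithm for
which it is true. Its principal consequence, convergence to all global
minimizers for a large reliability parameter, holds with the original
constant.

Section~2 recalls the problem and the algorithm. Section~3 contains
the proof (Lemma~\ref{l1} and Theorem~\ref{t1}) and its consequences.
A test problem realizing the exceptional case is analysed in
Section~4, and Section~5 sums up.

\section{Theoretical background and the algorithm}

Let $N\ge2$. A function $G_{m+1}(y)$ is to be minimized over a unit
cube in $\mathbb R^N$ subject to $G_i(y)\le0$, $1\le i\le m$. Each
$G_i$ is defined, and Lipschitz with a constant $L_i$, on the set
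where the preceding constraints hold. The feasible region is nonempty.
For a Peano curve $y(x)$ put $g_i(x)=G_i(y(x))$ and
\[
q_1=[0,1],\qquad q_{i+1}=\{x\in q_i: g_i(x)\le0\},\quad 1\le i\le m.
\]
The reduced problem studied in \cite{SPF} is
\begin{equation}
g^*=g_{m+1}(x^*)=\min\{g_{m+1}(x):x\in q_{m+1}\},\label{prob}
\end{equation}
\begin{equation}
|g_i(x')-g_i(x'')|\le H|x'-x''|^{1/N},\quad x',x''\in q_i,\quad
1\le i\le m+1,\label{hold}
\end{equation}
where one can take $H=2\sqrt{N+3}\,\max_iL_i$ (Theorem~8.1 in
\cite{SS2000}). Section~3 uses only (\ref{prob}) and (\ref{hold}), so
it applies to polygonal approximations of the curve as well.

The \emph{index} $\nu(x)$ is the largest $i$ with $x\in q_i$. Put
$\Phi(x)=g_{\nu(x)}(x)>0$ if $\nu(x)\le m$, and
$\Phi(x)=g_{m+1}(x)-g^*$ otherwise. The solutions of (\ref{prob}) are
exactly the minimizers of $\Phi$.

The algorithm of \cite{SPF} has parameters $r>1$, $\xi>0$, and a
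tolerance $\delta$. It starts with trials at $x^0=0$ and $x^1=1$, and
for $k\ge1$ it proceeds as follows.

\begin{description}
\item[Step 1.] Sort $x^0,\dots,x^k$ as $0=x_0<\dots<x_k=1$. Put
$\nu_i=\nu(x_i)$ and $\Delta_i=(x_i-x_{i-1})^{1/N}$.

\item[Step 2.] Put $z_i=g_{\nu_i}(x_i)$ if $\nu_i\le m$, and
$z_i=g_{m+1}(x_i)-z_k^*$ otherwise. Here $z_k^*$ is the least value of
$g_{m+1}$ at the feasible trial points.

\item[Step 3.] Put $c_i=|z_i-z_{i-1}|/\Delta_i$ if $\nu_{i-1}=\nu_i$,
and $c_i=0$ otherwise, with $c_0=c_{k+1}=0$. Let $\mu_\nu$ be the
largest quotient $|z_i-z_l|/|x_i-x_l|^{1/N}$ over pairs of distinct
trial points of index $\nu$, or $0$ if there is no such pair.

\item[Step 4.] Put $M_i=\max\{\lambda_i,\gamma_i,\xi\}$. Here
$\lambda_i$ is the largest of $c_i$, $c_{i-1}$ (counted only if
$\nu_{i-1}\ge\nu_i$), and $c_{i+1}$ (counted only if
$\nu_i\ge\nu_{i-1}$). With $\nu=\max\{\nu_{i-1},\nu_i\}$,
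\[
\gamma_i=\mu_\nu\Delta_i/X_\nu,\qquad
X_\nu=\max\{\Delta_l:\max\{\nu_{l-1},\nu_l\}=\nu\}.
\]

\item[Step 5.] Compute the characteristics
\begin{equation}
R_i=\begin{cases}
\Delta_i\Bigl(1+\dfrac{c_i^2}{(rM_i)^2}\Bigr)
 -\dfrac{2(z_{i-1}+z_i)}{rM_i},&\nu_{i-1}=\nu_i,\\[8pt]
2\Delta_i-4z_{i-1}/(rM_i),&\nu_{i-1}>\nu_i,\\[2pt]
2\Delta_i-4z_i/(rM_i),&\nu_{i-1}<\nu_i.
\end{cases}\label{char}
\end{equation}

\item[Step 6.] Choose the first $t=t(k)$ with $R_t=\max_iR_i$. Stop if
$\Delta_t\le\delta$. Otherwise make the next trial at
\begin{equation}
x^{k+1}=\frac{x_{t-1}+x_t}{2}-\operatorname{sign}(z_t-z_{t-1})
\Bigl(\frac{c_t}{M_t}\Bigr)^{N}\frac{x_t-x_{t-1}}{2r}.\label{next}
\end{equation}
\end{description}

Formula (\ref{next}) merges the two rules of \cite{SPF}: when the
indices differ, $c_t=0$ and the interval is bisected. The details of
the tuning play no part in the main proof. It needs only the
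inequalities
\begin{equation}
z_i\ge0,\qquad \max\{c_i,\xi\}\le M_i\le\max\{H,\xi\},\qquad
R_i\le2\Delta_i.\label{basic}
\end{equation}
The first two are immediate from Steps~2--4 and (\ref{hold}), and the
third follows from them and (\ref{char}).

\section{Convergence conditions}

Let $\delta=0$, so that the sequence $\{x^k\}$ is infinite. The first
result says that the chosen intervals become short.

\begin{lemma}\label{l1}
$\Delta_{t(k)}\to0$ as $k\to\infty$.
\end{lemma}

{\bf Proof.} If $\Delta_t\ge\varepsilon>0$, then by (\ref{next}) and
$c_t\le M_t$ the point $x^{k+1}$ is at distance at least
$(r-1)\varepsilon^N/(2r)$ from all earlier trial points. Only finitely
many such points fit in $[0,1]$.\qed

Let $x^*$ be a solution of (\ref{prob}), and let $[x_{j-1},x_j]$,
$j=j(k)$, be an interval containing it at iteration $k$. Put
$u=(x^*-x_{j-1})^{1/N}$, $v=(x_j-x^*)^{1/N}$, $D_j=c_j$, and
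\begin{equation}
C_j=\begin{cases}
z_{j-1}/u,&\nu_{j-1}>\nu_j,\\
\max\{z_{j-1}/u,\;z_j/v\},&\nu_{j-1}=\nu_j,\\
z_j/v,&\nu_{j-1}<\nu_j.
\end{cases}\label{C}
\end{equation}
If $x^*$ is itself a trial point, its quotient is $0/0$. We read this
as $0$, which gives the weakest hypothesis. The convergence condition
of \cite{SPF} is
\begin{equation}
rM_j>T_j:=\begin{cases}
2^{1-1/N}C_j+\sqrt{2^{2-2/N}C_j^2-D_j^2},&\nu_{j-1}=\nu_j,\\
2C_j,&\nu_{j-1}\ne\nu_j.
\end{cases}\label{cond}
\end{equation}
The root is real, since for equal indices
$D_j\Delta_j\le\max\{z_{j-1},z_j\}\le C_j\Delta_j$.

We say that the search is \emph{tied} at $x^*$ if $[x_{j-1},x_j]$ is
the same interval $[a,b]$ for all large $k$ and
\begin{equation}
x^*=\frac{a+b}2,\qquad \nu(a)=\nu(b),\qquad \Phi(a)=\Phi(b),\qquad
\frac{T_j}{rM_j}\to1.\label{tie}
\end{equation}

\begin{theorem}\label{t1}
Let (\ref{cond}) hold for all $k\ge k^*$. Then $x^*$ is a limit point
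of $\{x^k\}$, unless the search is tied at $x^*$.
\end{theorem}

{\bf Proof.} Let $k\ge k^*$. Write $K=rM_j$, and drop the subscript
$j$ from $\Delta,C,D,T$. If $\nu_{j-1}>\nu_j$, then $x_j$ is
infeasible, so $u<\Delta$ and
\begin{equation}
R_j=2\Delta-2uT/K\ge2(\Delta-u)>0.\label{mixed}
\end{equation}
If $\nu_{j-1}<\nu_j$, the same holds with $v$ in place of $u$. If the
indices are equal, put $A=2^{1-1/N}C$ and $E=A\Delta-z_{j-1}-z_j$.
Since $T$ is the larger root of $s^2-2As+D^2$ and $K>T$,
\begin{equation}
R_j=\frac{\Delta}{K^2}(K^2-2AK+D^2)+\frac{2E}{K}
\ \ge\ \Delta\Bigl(1-\frac TK\Bigr)^2+\frac{2E}{K}.\label{equal}
\end{equation}
As $u^N+v^N=\Delta^N$, (\ref{C}) and the power mean inequality give
\begin{equation}
E\ge C\,(2^{1-1/N}\Delta-u-v)\ge0,\label{mean}
\end{equation}
and the bracket vanishes only when $u=v$.

If intervals containing $x^*$ are chosen infinitely often, then $x^*$
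is a limit point by Lemma~\ref{l1}. Otherwise the (at most two)
intervals containing $x^*$ are eventually fixed. Let $k\to\infty$
through the iterations at which $[x_{j-1},x_j]$ is a given one of
them, $[a,b]$, occurring infinitely often. Then $u,v,\Delta$ are
constant, while
\[
R_j\le R_t\le2\Delta_t\to0.
\]
This rules out (\ref{mixed}), so $\nu(a)=\nu(b)$. Since $K$ is
bounded, (\ref{equal}) forces $T/K\to1$ and $E\to0$. Now $4C\ge T$ and
$K\ge r\xi$ keep $C$ away from zero for large $k$, so (\ref{mean})
gives $u=v$. Hence $A\Delta=2\max\{z_{j-1},z_j\}$, and $E$ is the
constant $|\Phi(b)-\Phi(a)|$, which must be zero. Being the midpoint
of $[a,b]$, the point $x^*$ lies in no other interval, so our
iterations include all large $k$. Thus the search is tied.\qed

Theorem~2 of \cite{SPF} is Theorem~\ref{t1} without its last clause.
In a tied search $x^*$ is plainly not a limit point. Therefore
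Theorem~\ref{t1} covers every run for which the original assertion
holds. Section~4 shows that tied searches exist. They are overlooked
in \cite{SPF} because, even after its interval has stopped changing,
$R_j$ still varies through $z_k^*$ and~$M_j$.

The next result recovers Theorem~3 of \cite{SPF}, with the same
constant, together with the convergence it is meant to ensure.

\begin{corollary}\label{c1}
If $r>r^*=2^{2-1/N}H/\xi$, then every solution $x^*$ of (\ref{prob})
satisfies (\ref{cond}) for all $k\ge1$ and is a limit point of
$\{x^k\}$.
\end{corollary}

{\bf Proof.} Since $g_\nu(x^*)\le0$ for $\nu\le m$ and
$g_{m+1}(x^*)\le z_k^*$, we have
\[
z_i\le g_{\nu_i}(x_i)-g_{\nu_i}(x^*)\le H|x_i-x^*|^{1/N}.
\]
Hence $C_j\le H$ and $T_j\le2^{2-1/N}H$. So
$T_j/(rM_j)\le r^*/r<1$, which gives (\ref{cond}) and excludes
(\ref{tie}).\qed

In the unconstrained condition of \cite{Se99}, function values are
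measured from the true minimum and not from the current record
$z_k^*$. If (\ref{cond}) is understood in that way, the original
theorem holds with no exception.

\begin{corollary}\label{c2}
Let $\widehat T_j$ be obtained from $T_j$ by putting
$\Phi(x_{j-1}),\Phi(x_j)$ in place of $z_{j-1},z_j$ in (\ref{C}). If
$rM_j>\widehat T_j$ for all $k\ge k^*$, then $x^*$ is a limit point of
$\{x^k\}$.
\end{corollary}

{\bf Proof.} Since $\Phi(x_i)\ge z_i$, we have $\widehat T_j\ge T_j$,
so only a tie has to be excluded. In a tie $\widehat T_j$ is
eventually constant. It is enough to show that $M_j$ is eventually
nondecreasing, as this contradicts $T_j/(rM_j)\to1$.

We have $R_t\ge R_j\ge0$. By (\ref{char}), $z\le rM_t\Delta_t$ at any
end of the chosen interval whose index is not below that of the other
end. At an end with a strictly smaller index $\nu$ we have
$z\le H\Delta_t$, because $g_\nu\le0$ at the other end. Hence
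$z_{t-1},z_t\to0$. In a tie, however, $z_{j-1}=z_j=T_j\Delta_j/4$
stays away from zero. So the neighbours of $[a,b]$ are eventually
never chosen, and $\lambda_j$ becomes constant. So does $X_{\nu(a)}$,
since by Lemma~\ref{l1} only intervals shorter than $[a,b]$ are
divided for large $k$. Finally, $\mu_{\nu(a)}$ never decreases.\qed

\section{A test problem}

This section shows that the last clause of Theorem~\ref{t1} cannot be
deleted. It is not used in the proofs above, and the run is determined
exactly.

Let $N=2$, and let $y(x)$ be the Hilbert curve in $[0,1]^2$. We use
the following standard properties (see Chapter~2 of \cite{Sagan}). The
intervals $[l4^{-n},(l+1)4^{-n}]$ are mapped onto the distinct grid
squares of side $2^{-n}$, and consecutive squares share an edge. The
image of $[1/2,1]$ is the right half of the square, and
\begin{equation}
y(0)=(0,0),\quad y(\tfrac14)=(0,\tfrac12),\quad y(1)=(1,0),\quad
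y(\tfrac12+\tfrac x4)=(\tfrac12,\tfrac12)+\tfrac12y(x).\label{hilb}
\end{equation}
In particular $y(2/3)=(1,1)$. This corner has no other preimage, since
it lies in a single square of each level. We also need
\begin{equation}
\|y(x')-y(x'')\|_1\le4|x'-x''|^{1/2}.\label{l1bound}
\end{equation}
To see this, write $|x'-x''|=\tau4^{-n}$ with $1\le\tau<4$. Both
images lie in a chain of at most $\tau+2$ consecutive squares of side
$2^{-n}$. Its $\ell_1$-diameter is at most
$(\tau+3)2^{-n}\le4\sqrt\tau\,2^{-n}$.

{\it Problem.} Let $m=1$, $F(y)=\min\{1,\,2-y_1-y_2\}$, and
\[
G_1(y)=y_1-y_2,\qquad
G_2(y)=\min\{F(y),\ 4y_1+4|y_2-\tfrac12|-1\}.
\]
The feasible region is a triangle, so it is robust as required in
\cite{SPF}. The minimum is $-1$, and it is attained only at
$(0,1/2)=y(x^*)$, where $x^*=1/4$.

\begin{proposition}\label{p1}
For this problem with $r=\sqrt2$ and $\xi=4$, condition (\ref{cond})
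holds for every $k\ge1$, but no trial falls in $(0,1/2)$.
\end{proposition}

{\bf Proof.} Put $a_n=\frac23(1-4^{-n})$ and $b_n=a_n+4^{-n}$, so that
$a_n<2/3<b_n$. By (\ref{hilb}),
\[
y(a_n)=(1-2^{-n},1-2^{-n}),\qquad y(b_n)=(1,1-2^{-n}).
\]
Thus $a_n$ is feasible, with $g_2(a_n)\le2^{1-n}$, and $b_n$ is
infeasible. When chosen, $[a_n,b_n]$ is therefore bisected at
$a_{n+1}$, and $[a_{n+1},b_n]$ at $b_{n+1}$. As $[a_0,b_0]=[0,1]$, we
get $x^2=1/2$, and for $k\ge2$ the interval containing $2/3$ is
$[a_n,b_n]$ or $[a_n,b_{n-1}]$ for some $n\ge1$. In particular $2/3$
is never a trial point.

Suppose that $k\ge2$ and that no trial has yet fallen in $(0,1/2)$.
Then $G_2=F$ at the images of all trial points. Since $F>0$ except at
$(1,1)$, it follows that $z_k^*>0$. Both $F$ and $G_1$ are
$1$-Lipschitz in the $\ell_1$-norm, so (\ref{l1bound}) gives $M_i=4$
for all $i$. The ends of $[0,1/2]$ are feasible with
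$z_0=z_1=1-z_k^*$, whence
\[
T_1=4\sqrt2\,(1-z_k^*)<rM_1,\qquad R_1=z_k^*/\sqrt2.
\]
The characteristic of the interval containing $2/3$ is at least
\[
2^{1-n}-(2^{1-n}-z_k^*)/\sqrt2>R_1.
\]
So (\ref{cond}) holds and $[0,1/2]$ is not chosen, which completes the
induction. For $k=1$, condition (\ref{cond}) holds because
$T_1=0$.\qed

The size of $\xi$ is immaterial, since multiplying $G_1$, $G_2$, and
$\xi$ by the same positive constant leaves the run unchanged. Nor is
the fractal nature of the curve essential. The same induction works
for $g_1(x)=x-2/3$ and the piecewise linear function $g_2$ with nodes
$(0,1)$, $(1/4,-1)$, $(1/2,1)$, $(2/3,0)$. Indeed, all sampled
H\"older quotients are then at most $\sqrt6$, and
$g_2(a_n)=4^{1-n}\le2^{1-n}$ for $n\ge1$.

\section{Conclusions}

The main convergence theorem for the index information algorithm with
local tuning has been given a short proof and a corrected statement.
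The analysis has the following features:
\begin{itemize}
\item[--] a two-sentence packing argument replaces the study of an
auxiliary limit point and of the intervals nested around it;
\item[--] the tuning rule enters the main proof only through
(\ref{basic}), so Theorem~\ref{t1} holds for any rule satisfying those
bounds;
\item[--] the original condition (\ref{cond}) implies that $x^*$ is a
limit point except in a tie, and a tie can really occur;
\item[--] there is no exception when $r>r^*$, or when the condition is
measured from the true minimum.
\end{itemize}

\end{document}
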